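# Nearly Tight Bounds on Hyperplane Crossings in Online Training of Linear Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how often a linear classifier trained online must change the status of a point, meaning its predicted label or its side of the margin. The iterate must stay in a nested sequence of convex sets in $\mathbb R^d$, fixed in advance and revealed one at a time. The sets lie in a ball of radius $R$ and contain a ball of radius $r$. Cutting plane methods make $\tilde O(d)$ moves, and each move may cross every hyperplane. We give a randomized algorithm with $\tilde O(d)$ moves that makes $\tilde O(N\sqrt d)$ expected crossings of any $N$ given hyperplanes. A variant that is not told the hyperplanes crosses each fixed hyperplane $\tilde O(d^{2/3})$ times in expectation. Here $\tilde O$ hides a factor $\log(dR/r)\,\mathrm{polylog}(d)$. We prove that both exponents, $1/2$ and $2/3$, are optimal.

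## 1 Introduction

The primal objective of a linear Support Vector Machine (SVM) is piecewise quadratic. Each example defines a hyperplane in parameter space, and it contributes to the subgradient only on one side of that hyperplane. Standard cutting plane solvers [2,3] recompute all these contributions at every iteration.

Do and Artières [1] proposed to follow the arrangement of hyperplanes instead. Their line search updates the subdifferential at each crossing, and their exact shrinking method sets aside the hyperplanes that stay far from the iterate. The savings depend on few examples changing sides from one iteration to the next. They observed this in experiments, but gave no guarantee.

If the final solution is known, a straight path to it crosses each hyperplane at most once. The difficulty appears when a solver must commit to iterates before it has seen the whole problem, as it must when examples arrive online. The same count then has a second meaning. For the hyperplane of a test point, it is the number of times the prediction on that point changes, known as churn [7].

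The only general bound we know of is the number of moves, which is about $d$ up to logarithms [8]. Bounds on Euclidean movement [11] give about $\sqrt d$ crossings for rotation invariant families of hyperplanes. They do not cover arbitrary data, where a very short move can cross everything.

In this paper we determine the worst case, up to logarithmic factors, for randomized algorithms on sequences fixed in advance. When the hyperplanes are known, it is $\sqrt d$ crossings per hyperplane on average (Theorems 2 and 4). For a single unknown hyperplane it is $d^{2/3}$ (Theorems 3 and 5). The upper bounds assume nothing about the hyperplanes.

In learning terms, take a stream that is separable with margin $1/\mathrm{poly}(d)$. A linear classifier can stay consistent with the stream while changing its prediction on each point only $\tilde O(d^{2/3})$ times in expectation. Unlabeled data reduces this to $\tilde O(\sqrt d)$ on average over the test distribution.

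The algorithm rests on three ideas.

**Smoothed support points.** We average the maximizers of random linear functions over the current set. The movement of these averages is paid for by the decrease of a Gaussian mean width.

**A random position on a Gaussian chord.** A stable point may still sit next to many hyperplanes. We build chords of the current set whose directions are almost exactly Gaussian, and we place the iterate at random along them.

**A growing covariance.** We enlarge the covariance of the random linear function until every hyperplane receives its share of the width. The same potential pays for these enlargements and for the moves.

Section 2 states the problem and discusses related work. Section 3 gives the properties of smoothed support points. Section 4 presents the algorithm and its analysis, and Section 5 proves the lower bounds.

## 2 Preliminaries and Related Work

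After $t\le N$ examples $(x_i,y_i)\in\mathbb R^d\times\{-1,+1\}$ have arrived, the primal objective is

$$f_t(w)=\frac\lambda2\|w\|^2+\frac1N\sum_{i\le t}\max(0,1-y_i\langle x_i,w\rangle).\tag{1}$$

Example $i$ changes status when $w$ crosses $\{y_i\langle x_i,w\rangle=1\}$. The prediction on a point $x$ changes when $w$ crosses $\{\langle x,w\rangle=0\}$. The level sets $\{f_t\le\tau\}$ are convex and shrink with $t$, and so do the sets of classifiers consistent with the first $t$ examples. We treat these cases together.

Let $d\ge2$. An *$(R,r)$-sequence* is a sequence of compact convex sets $K_1\supseteq\dots\supseteq K_T$ in $\mathbb R^d$ such that $K_1$ lies in a ball of radius $R$ and $K_T$ contains a ball of radius $r$. After seeing $K_t$, an online algorithm outputs $w_t\in K_t$. A *move* is a step with $w_t\ne w_{t-1}$. It *crosses* a hyperplane $H$ if the segment $[w_{t-1},w_t]$ meets $H$. We write $\mathrm{cr}(H)$ for the number of moves that cross $H$.

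The sequence and the hyperplanes may depend on each other and on the algorithm. They may not depend on its random choices.

Throughout, $L=\log(dR/r)$ and $\ell=\lceil C_0\log d\rceil$, where $C_0$ is a sufficiently large absolute constant. The letter $C$ denotes absolute constants that do not depend on $C_0$. For a random scalar or vector, $\|\cdot\|_{L_p}$ is the $L_p$ norm of its length.

Exact shrinking [1] and the later safe screening rules [4,5] certify that an example keeps its status in a region. They do not bound the number of changes. Interior point methods maintain slacks lazily along the central path of a program that is known in full [6].

Our problem is nested convex body chasing [9,10], with crossings in place of distance. The closest work is that of Bubeck, Klartag, Lee, Li and Sellke [11]. They charge the movement of the Steiner point to the mean width, and they show that the Euclidean competitive ratio is $\sqrt d$ up to logarithms. Lemma 1 extends their Steiner point estimate, and Theorem 4 adapts the standard lower bound for chasing.

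Several other ingredients have known origins. Our balancing step is a monotone analogue of Forster's transform [12] and of the minimal mean width position [13]. Space dilation is due to Shor [14]. Keeping one random perturbation over many rounds comes from Kalai and Vempala [15]. Isolating the first Hermite component by a signed combination of noise levels is the device behind Pisier's $K$-convexity estimate [16].

## 3 Smoothed Subgradients of the Support Function

Let $K$ be a convex body and $\sigma_K(x)=\max_{w\in K}\langle x,w\rangle$. For almost every $x$, the gradient $\nabla\sigma_K(x)\in K$ is the maximizer. For $\Gamma\succ0$ and $\xi\sim\mathcal N(0,\Gamma)$, define

$$h(K,\Gamma)=\mathbb E\,\sigma_K(\xi),\qquad c(K,\Gamma)=\mathbb E\,\nabla\sigma_K(\xi),\qquad G(K,\Gamma)=\nabla_x^2\,\mathbb E\,\sigma_K(x+\xi)\big|_{x=0}.$$

These are the Gaussian mean width, the Steiner point and a positive semidefinite matrix. Translating $K$ changes neither $h$ nor $G$.

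Gaussian integration by parts gives $G\Gamma=\mathbb E[\nabla\sigma_K(\xi)\xi^\top]$. Together with the heat equation, this yields

$$\mathrm{tr}(G\Gamma)=h,\qquad \frac{d}{ds}h(K,\Gamma+sP)=\tfrac12\mathrm{tr}\big(G(K,\Gamma+sP)P\big).\tag{2}$$

We measure points by $\|w\|_\Gamma=(w^\top\Gamma w)^{1/2}$. For $w,w'\in K$ we have $h\ge\mathbb E\max(\langle\xi,w\rangle,\langle\xi,w'\rangle)=\|w-w'\|_\Gamma/\sqrt{2\pi}$. Hence

$$\mathrm{diam}_\Gamma K\le3h.\tag{3}$$

All these notions commute with linear changes of coordinates, so we may normalize any one covariance to $I$.

Fix a second covariance $0\prec\bar\Gamma\preceq\Gamma$, and let $\zeta\sim\mathcal N(0,\bar\Gamma)$. For $|\theta|\le1/\ell$, the *smoothed support point* is

$$V_\theta(\zeta)=\mathbb E_{\xi'}\nabla\sigma_K(\theta\zeta+\xi'),\qquad\xi'\sim\mathcal N(0,\Gamma-\theta^2\bar\Gamma).$$

It lies in $K$, and $V_0=c$. Our first lemma says that these points move little when the width changes little.

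**Lemma 1.** *Let $\Gamma=I$. Suppose that either $K'\subseteq K$ and $\Gamma'=\Gamma$, or $K'=K$ and $\Gamma'\succeq\Gamma$. Use primes for the quantities of $(K',\Gamma')$, with the same $\zeta$. If $|h'-h|\le\epsilon h$ and $\epsilon\ge e^{-\ell}$, then*

$$\|V'_\theta-V_\theta\|_{L_\ell}\le C\sqrt\ell\,\epsilon h,\qquad\|G'-G\|_{\rm op}\le C\ell\epsilon h.$$

*Proof.* We use Gaussian hypercontractivity.

**Theorem 1 (Nelson [17]).** *Let $X,Y$ be independent standard Gaussian vectors and $T_\theta f(X)=\mathbb E_Yf(\theta X+\sqrt{1-\theta^2}\,Y)$. If $1<p\le q$ and $\theta^2\le(p-1)/(q-1)$, then $\|T_\theta f\|_{L_q}\le\|f\|_{L_p}$.*

In the first case, put $D=\sigma_K-\sigma_{K'}$. In the second, put $D(x)=\mathbb E\sigma_K(x+\xi'')-\sigma_K(x)$ with $\xi''\sim\mathcal N(0,\Gamma'-\Gamma)$. In both cases $D\ge0$ and $\mathbb ED(\xi)\le\epsilon h$.

By (3), $D$ is $3h$-Lipschitz, so the Poincaré inequality gives $\|D\|_{L_2}\le(\epsilon+3)h$. Interpolating between $L_1$ and $L_2$,

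$$\|D\|_{L_p}\le\epsilon h\,(1+3/\epsilon)^{2(p-1)}\le C\epsilon h\qquad\text{for }1\le p\le1+3/\ell.\tag{4}$$

Take $p=1+1/\ell$. For a unit vector $u$, we have $u^\top(G'-G)u=\pm\mathbb E[D(\xi)(\langle u,\xi\rangle^2-1)]$. Hölder's inequality with exponents $p$ and $\ell+1$ proves the second claim.

For the first claim, integration by parts gives

$$V'_\theta-V_\theta=\pm(I-\theta^2\bar\Gamma)^{-1}\,\mathbb E_{\xi'}[D(\theta\zeta+\xi')\xi'].$$

The same Hölder inequality, applied in each direction, bounds its length by $C\sqrt\ell\,(\mathbb E_{\xi'}D(\theta\zeta+\xi')^p)^{1/p}$.

Add an independent $\mathcal N(0,I-\bar\Gamma)$ vector to $\zeta$ to obtain a standard Gaussian $X$. Then $\mathbb E_{\xi'}D^p=\mathbb E[T_\theta(D^p)(X)\mid\zeta]$. By Jensen's inequality and Theorem 1,

$$\big\|(\mathbb E_{\xi'}D^p)^{1/p}\big\|_{L_\ell}\le\|T_\theta(D^p)\|_{L_\ell}^{1/p}\le\|D\|_{L_{p^2}}.$$

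Since $p^2\le1+3/\ell$, inequality (4) completes the proof. □

A lower bound on $G$ places the Steiner point well inside the body.

**Lemma 2.** *If $\Gamma=I$ and $G\succeq\frac{h}{32d}I$, then $K$ contains the ball of radius $h/(Cd\sqrt\ell)$ around $c$.*

*Proof.* For a unit vector $u$, let $D=\sigma_K(u)-\langle u,\nabla\sigma_K(\xi)\rangle\in[0,3h]$. Put $\epsilon=\max(\mathbb ED/h,e^{-\ell})$. Then (4) holds for this $D$, and

$$\frac h{32d}\le u^\top Gu=-\mathbb E[D\langle u,\xi\rangle]\le C\sqrt\ell\,\epsilon h.$$

For large $C_0$ this excludes $\epsilon=e^{-\ell}$. Hence $\sigma_K(u)-\langle u,c\rangle=\mathbb ED\ge h/(Cd\sqrt\ell)$ for every $u$. □

Finally, we extract a chord with an almost Gaussian direction.

**Lemma 3.** *There are a number $0<A\le\ell^3$ and two convex combinations $V^+,V^-$ of the points $V_\theta$ with the following property. If $\bar\Gamma=I$, then for every $a$,*

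$$\big\|\langle a,\,V^+(\zeta)-V^-(\zeta)-G\zeta/A\rangle\big\|_{L_2}\le e^{-\ell}h\|a\|.$$

*The number $A$, the levels $\theta$ and the weights depend only on $\ell$.*

*Proof.* Let $\theta_0,\dots,\theta_\ell$ be the Chebyshev nodes of $[-1/\ell,1/\ell]$. Lagrange interpolation gives coefficients $\alpha_k$ such that $\sum_k\alpha_kq(\theta_k)=q'(0)$ for every polynomial $q$ of degree at most $\ell$.

Bernstein's inequality bounds $|q'(0)|$ by $\ell^2$ times the maximum of $|q|$ on this interval. The Lebesgue constant of the nodes is at most $\ell$ [18]. Therefore $\sum_k|\alpha_k|\le\ell^3$. Since $\sum_k\alpha_k=0$, we may put $A=\frac12\sum_k|\alpha_k|$ and

$$V^\pm=\frac1A\sum_k\max(0,\pm\alpha_k)V_{\theta_k}.$$

Let $\varphi(x)=\mathbb E\nabla\sigma_K(x+\xi'')$ with $\xi''\sim\mathcal N(0,\Gamma-I)$. Then $V_\theta=T_\theta\varphi=\sum_n\theta^n\varphi_n$, where $\varphi_n$ is the Hermite component of degree $n$. In particular $\varphi_1(\zeta)=G\zeta$.

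In $V^+-V^-$, the component $\varphi_1$ has coefficient $1/A$, and the other components of degree at most $\ell$ cancel. Every remaining coefficient is at most $2\ell^{-\ell-1}$ in absolute value. By orthogonality and (3), the error is at most $6\ell^{-\ell-1}h\|a\|\le e^{-\ell}h\|a\|$. □

## 4 Algorithm

Algorithm 1 has two modes.

- In the *informed* mode it receives the unit normals $a_1,\dots,a_N$ of the hyperplanes, and we set $\beta=d^{-1/2}$.
- In the *blind* mode it receives no hyperplanes. We let the $a_i$ be the $N=d$ coordinate vectors, and we set $\beta=d^{-2/3}$.

In both modes $\delta=1/(d\ell^2)$. The state consists of a recent set $K$ of the sequence, a matrix $B\succ0$ and weights $v_i>0$. They define

$$\Gamma=B+\sum_iv_ia_ia_i^\top,\qquad Q=\frac{\log\det B}{4d}+\frac1{4N}\sum_i\log v_i,\qquad\Psi=\log h(K,\Gamma)-Q.$$

The state changes only at *checkpoints*, and checkpoints are grouped into *phases*. To start a phase, we store $\bar\Gamma=\Gamma$, $\bar h=h$, $\bar v=v$ and $\bar\Psi=\Psi$. We also draw independent *seeds* $\zeta_1,\zeta_2,\zeta_3\sim\mathcal N(0,\bar\Gamma)$ and $U_1,U_2,U_3$ uniform on $[0,1]$. The point proposed at a checkpoint is

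$$w(K,\Gamma)=\frac c2+\frac16\sum_{k=1}^3\Big(U_kV^+(\zeta_k)+(1-U_k)V^-(\zeta_k)\Big)\in K.\tag{5}$$

We call $c$ and the six points $V^\pm(\zeta_k)$ the *anchors*.

**Algorithm 1.** Online training with few crossings

```
 1: B ← I/d, v_i ← 1/N, K ← K_1
 2: Balance, start a phase, w_1 ← w(K,Γ)
 3: for t = 2, ..., T do
 4:    if h(K_t,Γ) ≥ (1−δ) h(K,Γ) then
 5:       w_t ← w_{t−1} if w_{t−1} ∈ K_t, and w_t ← c(K,Γ) otherwise
 6:    else (checkpoint)
 7:       K ← K_t, Balance
 8:       if Ψ is more than β below its value at the start of the phase then
 9:          in the blind mode only: B ← B + P with P from (9), Balance
10:          start a phase
11:       w_t ← w(K,Γ)
```

The covariance only increases. The states, checkpoints and phases do not depend on the seeds.

### 4.1 Building the Covariance

**Balancing:** The procedure Balance enforces

$$G\succeq\frac h{16d}B^{-1}\succeq\frac h{16d}\Gamma^{-1},\qquad v_i\,a_i^\top Ga_i\ge\frac h{16N}\quad\text{for all }i.\tag{6}$$

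Let $s=(100(d+N))^{-2}$. The procedure repeats the following steps while one of them applies.

- If $u^\top B^{-1}u=1$ and $u^\top Gu<h/(16d)$, replace $B$ by $B+suu^\top$.
- If $v_ia_i^\top Ga_i<h/(16N)$, replace $v_i$ by $(1+s)v_i$.

**Lemma 4.** *Each step increases $Q$ by some $\Delta Q\ge s/(5(d+N))$ and increases $\log h$ by at most $\Delta Q/2$. Thus it decreases $\Psi$ by at least $\Delta Q/2$, and by at least the increase of $\log h$.*

*Proof.* The step adds $suu^\top$ to $\Gamma$, where $uu^\top\preceq\Gamma$. Put $n=d$ for the first kind of step and $n=N$ for the second. Then $\Delta Q=\log(1+s)/(4n)\ge0.24\,s/n$. We use only the weaker inequality $u^\top Gu\le h/(8n)$.

At every intermediate covariance, the function $D$ in the proof of Lemma 1 lies in $[0,3h\sqrt s]$, by (3). So $u^\top Gu$ grows by at most $3h\sqrt s$ during the step. By (2), the increase of $\log h$ is at most

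$$\frac s2\Big(\frac1{8n}+3\sqrt s\Big)\le0.08\,\frac sn\le\frac{\Delta Q}2.\qquad\square$$

**Notation within a phase:** When we discuss one phase, we use coordinates in which $\bar\Gamma=I$. Index its starting state by $0$, and its later checkpoints by $1,\dots,J$. The checkpoint that starts the next phase is not included. Put $\epsilon_j=\Psi_{j-1}-\Psi_j$. Then

$$\epsilon_j\ge\delta,\qquad\sum_{j=1}^J\epsilon_j\le\beta,\qquad J\le\beta/\delta.\tag{7}$$

At checkpoint $j$, the set shrinks and then the covariance grows. By Lemma 4, each of these operations changes $\log h$ by at most $\epsilon_j$. In particular $h_j/\bar h\in[1/e,e]$. Define the deterministic matrix

$$M_j=\sum_{\text{anchors }V}\mathbb E\,(V^{(j)}-V^{(j-1)})(V^{(j)}-V^{(j-1)})^\top+e^{-2\ell}\bar h^2I.$$

Since $\Gamma\succeq I$, two applications of Lemma 1 give

$$\mathrm{tr}\,M_j\le C\ell\,\epsilon_j^2\bar h^2.\tag{8}$$

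**Dilation:** In the blind mode, a phase ends by enlarging the covariance along the directions in which the anchors moved. We omit the directions where this would increase the width too much. Let $\Pi_j$ project onto the eigenvectors of $G_{j-1}$ with eigenvalue at most $\beta\bar h$. Line 9 uses

$$P=\frac1{\ell^3\beta\bar h^2}\sum_{j=1}^J\frac{\Pi_jM_j\Pi_j}{\epsilon_j}.\tag{9}$$

By (7) and (8), $\mathrm{tr}\,P\le C/\ell^2\le1$.

**Lemma 5.** *Let $\Delta=\bar\Psi-\Psi>\beta$ just before a dilation. The dilation increases $\log h$, and hence $\Psi$, by at most $\Delta/2$.*

*Proof.* Let $y$ be the increase of $\log h$. By (2) and $\Gamma\succeq I$, we have $\|G\|_{\rm op}\le h$, so $y\le\frac12\mathrm{tr}\,P\le\frac12$. This settles the case $\Delta\ge1$.

Suppose $\Delta<1$. All widths involved are then within a constant factor of $\bar h$. Apply Lemma 1 to the checkpoints after $j-1$ and to the dilation. Every matrix $G$ met during the dilation satisfies

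$$\|G-G_{j-1}\|_{\rm op}\le C\ell(\Delta+y)\bar h\qquad\text{for all }j.$$

Since $\Pi_jG_{j-1}\Pi_j\preceq\beta\bar hI$, equation (2) gives

$$y\le C\big(\beta+\ell(\Delta+y)\big)\mathrm{tr}\,P\le\frac C\ell(\Delta+y).$$

For large $C_0$ this implies $y\le\Delta/2$. The dilation does not decrease $Q$. □

**Lemma 6.** *On an $(R,r)$-sequence, every call to Balance terminates. There are at most $2L/\delta$ checkpoints and $2L/\beta$ completed phases. In the original coordinates, $I/d\preceq\Gamma\preceq e^{8L}I$ at all times.*

*Proof.* We have $h\ge r\,\mathbb E\|\xi\|\ge r\sqrt{2\,\mathrm{tr}\,\Gamma/\pi}$. The inequality of arithmetic and geometric means gives $\mathrm{tr}\,\Gamma\ge2\sqrt{dN}\,e^{2Q}$. Hence, at all times,

$$\Psi\ge\log r+\tfrac14\log(dN).$$

By Lemma 4, Balance therefore terminates. Initially $\mathrm{tr}\,\Gamma=2$ and $\Psi\le\log(\sqrt2R)+\frac14\log(dN)$, which exceeds the lower bound by at most $L$.

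Let $\Lambda$ be the total decrease of $\Psi$ caused by shrinking $K$ and by balancing. By Lemma 5, dilations give back at most $\Lambda/2$. Thus $\Lambda\le2L$, and the two counts follow.

The total increase of $\log h$ is at most $\Lambda+\Lambda/2\le3L$. So $\mathrm{tr}\,\Gamma\le\frac\pi2(h/r)^2\le\pi(R/r)^2e^{6L}\le e^{8L}$. □

### 4.2 Crossings along One Move

We first check that the iterate can wait for the next checkpoint.

**Lemma 7.** *Suppose $(K,\Gamma)$ satisfies (6), $K'\subseteq K$ and $h(K',\Gamma)\ge(1-\delta)h(K,\Gamma)$. Then $c(K,\Gamma)\in K'$, and $w(K,\Gamma)\in K'$ with probability at least $1-1/d$.*

*Proof.* For this proof, normalize $\Gamma=I$. Lemma 1 gives $G'\succeq(\frac1{16d}-C\ell\delta)hI\succeq\frac{h'}{32d}I$. By Lemma 2, $K'$ contains a ball of radius $r'=h/(Cd\sqrt\ell)$ around $c'$. By (5), it also contains a ball of radius $r'/2$ around $w'=w(K',\Gamma)$.

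Lemma 1 bounds both $\|c-c'\|$ and $\|w-w'\|_{L_\ell}$ by $C\sqrt\ell\,\delta h\le Cr'/\ell$. Hence $c\in K'$. By Markov's inequality, $\Pr[w\notin K']\le(C/\ell)^\ell\le1/d$. □

Apply the lemma to the last set before the next checkpoint, or to $K_T$ if there is none. It shows that $w_t\in K_t$ always. There is at most one move between checkpoints, and it occurs with probability at most $1/d$. By Lemma 6, the algorithm makes $O(d\ell^2L)$ moves. The detours through $c$ add only $O(\ell^2L)$ to the expected number of crossings of any hyperplane.

It remains to study the segments between consecutive proposed points.

**Lemma 8.** *Within a phase, the segment between the points proposed at $j-1$ and $j$ meets a fixed hyperplane $\{\langle a,w\rangle=b\}$ with probability at most*

$$C\ell^3\,\frac{\sqrt{a^\top M_ja}}{\|G_{j-1}a\|}.$$

*Proof.* Let $w$ be the first of the two points, and put $Y^2=\sum_V\langle a,V^{(j)}-V^{(j-1)}\rangle^2$, summed over the anchors. Both points use the same weights in (5). So the segment can meet the hyperplane only if $|\langle a,w\rangle-b|\le Y$.

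Define $S\in\mathbb R^3$ by $S_k=\langle a,V^+(\zeta_k)-V^-(\zeta_k)\rangle$, evaluated at $j-1$. Neither $S$ nor $Y$ depends on the $U_k$. Given the $\zeta_k$, the variable $\langle a,w\rangle$ has density at most $6/\max_k|S_k|$. The conditional probability of a crossing is therefore at most $\min(1,CY/\|S\|)$.

Put $\nu=\|G_{j-1}a\|/A$. By Lemma 3, $S=\nu g+E$, where $g$ is standard Gaussian in $\mathbb R^3$ and $\|E\|_{L_2}\le Ce^{-\ell}\bar h\|a\|$. Either $\|E\|\ge\nu\|g\|/2$ or $\|S\|\ge\nu\|g\|/2$. In both cases,

$$\min\Big(1,\frac{CY}{\|S\|}\Big)\le C\,\frac{Y+\|E\|}{\nu\|g\|}.$$

In three dimensions $\mathbb E\|g\|^{-2}=1$. Also $\mathbb E(Y+\|E\|)^2\le Ca^\top M_ja$. The Cauchy–Schwarz inequality finishes the proof. □

### 4.3 Analysis of the Number of Crossings

**Theorem 2.** *Fix any $N$ hyperplanes $H^1,\dots,H^N$ and any $(R,r)$-sequence. In the informed mode, Algorithm 1 makes $O(dL\log^2d)$ moves, and*

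$$\mathbb E\sum_{i=1}^N\mathrm{cr}(H^i)=O\big(N\sqrt d\,L\log^4d\big).$$

*Proof.* Consider the segment from $j-1$ to $j$ in a phase. Call $i$ *regular* if $v_i\le2\bar v_i$ at $j-1$. By Lemma 4 and (7), $Q$ has increased by at most $2\beta$ since the phase began. So at most $12\beta N$ indices are not regular.

For a regular index, (6) gives

$$\|G_{j-1}a_i\|\ge\frac{a_i^\top G_{j-1}a_i}{\|a_i\|}\ge\frac{\bar h}{CN\bar v_i\|a_i\|}.$$

In the coordinates of the phase, $\sum_i\bar v_ia_ia_i^\top\preceq I$. By Lemma 8, Cauchy–Schwarz and (8), the expected number of regular hyperplanes crossed is at most

$$\frac{C\ell^3N}{\bar h}\sum_i\sqrt{\bar v_i\,a_i^\top M_ja_i}\,\sqrt{\bar v_i\|a_i\|^2}\le\frac{C\ell^3N}{\bar h}\sqrt{d\,\mathrm{tr}\,M_j}\le C\ell^{7/2}N\sqrt d\,\epsilon_j.$$

The $\epsilon_j$ sum to at most $2L$ over the whole run. Charge every other index at every such segment, and charge all $N$ hyperplanes at every change of phase. Including the detours, the expected total is at most

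$$CNL\Big(\ell^{7/2}\sqrt d+\frac\beta\delta+\frac1\beta+\ell^2\Big).$$

Substituting $\beta=d^{-1/2}$ and $\delta=1/(d\ell^2)$ gives the result. □

**Theorem 3.** *Fix any $(R,r)$-sequence. In the blind mode, Algorithm 1 makes $O(dL\log^2d)$ moves, and every fixed hyperplane $H$ satisfies*

$$\mathbb E\,\mathrm{cr}(H)=O\big(d^{2/3}L\log^5d\big).$$

*Proof.* Let $a$ be a normal of $H$. The quantity $a^\top\Gamma^{-1}a$ does not depend on the coordinates and never increases. By Lemma 6, its logarithm decreases by at most $9L$ in total.

Call a phase *good* if it is completed and this quantity loses at most half its value before the next phase starts. All but $O(L)$ phases are good. By (7), the other phases contain $O(L\beta/\delta)$ segments in total.

In a good phase, (6) gives $a^\top G_{j-1}a\ge\bar h\|a\|^2/(Cd)$. Using also the definition of $\Pi_j$, we obtain

$$\|G_{j-1}a\|\ge\frac{\bar h\|a\|}{Cd},\qquad\|G_{j-1}a\|\ge\beta\bar h\,\|a-\Pi_ja\|.$$

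Split $a$ into $\Pi_ja$ and $a-\Pi_ja$. By (8),

$$\frac{\sqrt{a^\top M_ja}}{\|G_{j-1}a\|}\le Cd\,\frac{\sqrt{a^\top\Pi_jM_j\Pi_ja}}{\bar h\|a\|}+C\sqrt\ell\,\frac{\epsilon_j}\beta.$$

Put $\kappa=a^\top Pa/\|a\|^2$. Cauchy–Schwarz, (7) and (9) give

$$\sum_j\frac{\sqrt{a^\top\Pi_jM_j\Pi_ja}}{\bar h\|a\|}\le\Big(\sum_j\epsilon_j\Big)^{1/2}(\ell^3\beta\kappa)^{1/2}\le\ell^{3/2}\beta\sqrt\kappa.$$

By Lemma 8, the segments of this phase cross $H$ at most $C\ell^{9/2}(d\beta\sqrt\kappa+1)$ times in expectation.

A large $\kappa$ cannot occur often. The next phase starts with $\Gamma\succeq I+P$, and $(I+P)^{-1}\preceq I-P/2$ because $0\preceq P\preceq I$. So the phase decreases $\log(a^\top\Gamma^{-1}a)$ by at least $\kappa/2$. Hence $\sum\kappa\le18L$ over the good phases. There are at most $2L/\beta$ of them, so $\sum\sqrt\kappa\le6L/\sqrt\beta$.

Adding the other phases, the changes of phase and the detours,

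$$\mathbb E\,\mathrm{cr}(H)\le CL\Big(\ell^{9/2}\big(d\sqrt\beta+1/\beta\big)+\beta/\delta+\ell^2\Big).$$

For $\beta=d^{-2/3}$, both $d\sqrt\beta$ and $1/\beta$ equal $d^{2/3}$. □

### 4.4 Complexity and Application to SVMs

So far we have treated Gaussian integrals as exact. Sampling is enough.

**Proposition 1.** *Suppose $T,R,r$ are known, and each $K_t$ has oracles for membership and linear maximization. Then Algorithm 1 can be implemented with $\mathrm{poly}(d,N,L,\log T)$ oracle calls, random samples and real operations per step. Its outputs are always feasible, and the bounds of Theorems 2 and 3 on moves and crossings hold in expectation.*

*Proof.* Normalize $\Gamma=I$. Estimate $h$ by averaging $\frac12(\sigma_K(\xi)+\sigma_K(-\xi))$. Estimate $G$ by averaging the symmetric part of $\frac12(\nabla\sigma_K(\xi)-\nabla\sigma_K(-\xi))\xi^\top$. Estimate each anchor by an average of maximizers, which stays in $K$. Estimate $M_j$ using independent copies of the seeds.

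By (3), all these variables are subgaussian at scale $\mathrm{poly}(d)h$, or $\mathrm{poly}(d)h^2$ for $M_j$. Polynomially many samples therefore give any inverse polynomial accuracy relative to these scales, with total failure probability at most $1/T$. The analysis tolerates these errors for the following reasons.

- Errors of $\delta/10$ in $\log h$ change the tests in lines 4 and 8, and the numbers $\epsilon_j$, only by constant factors.
- Run the tests of Balance with threshold $h/(12n)$. They detect every value below $h/(16n)$ and accept only values below $h/(8n)$, which is all that Lemma 4 uses.
- Adding $e^{-2\ell}\bar h^2I$ to the estimate of $M_j$ makes it an upper bound that still satisfies (8).
- Computing $\Pi_j$ from an estimate of $G_{j-1}$ within $e^{-\ell}\bar h$ changes only constants in Lemma 5 and Theorem 3.
- The anchor errors have $L_\ell$ norm at most $e^{-\ell}h$ and are independent of the $U_k$. They are absorbed in Lemma 7, and in $Y$ and $E$ in Lemma 8.

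The states remain independent of the seeds. If a count exceeds its proved bound, or an output would be infeasible, we output arbitrary feasible points from then on. Failures add at most one expected move. □

**Corollary 1.** *Let a stream of unit vectors, fixed in advance, be separable through the origin with margin $\gamma\in(0,1]$. Put $L=\log(4d/\gamma)$. There are randomized learners that always hold a linear classifier consistent with all past examples and make $O(dL\log^2d)$ mistakes, with the following guarantees.*

1. *With no further information, the prediction on every fixed point changes $O(d^{2/3}L\log^5d)$ times in expectation.*
2. *Given $d^2$ independent unlabeled samples from any distribution, the prediction on a fresh point from it changes $O(\sqrt d\,L\log^4d)$ times in expectation.*

*Proof.* Take $K_t=\{w:\|w\|\le1,\ y_s\langle x_s,w\rangle\ge\gamma/2\text{ for }s<t\}$. If $w^*$ is a unit separator with margin $\gamma$, each $K_t$ contains the ball of radius $\gamma/4$ around $3w^*/4$. Every mistake forces a move. Theorem 3 gives the first claim.

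For the second, apply Theorem 2 to the $N=d^2$ sampled hyperplanes. The sets of hyperplanes met by a segment form a class of VC dimension $O(d)$. For such a class, the expected uniform deviation of empirical frequencies is $O(\sqrt{d/N})$ [19]. This adds $O(d^{-1/2})$ per move. □

**Corollary 2.** *In (1), let the stream be fixed in advance, with $\|x_i\|\le1$. Let $\lambda,\varepsilon\in(0,1]$ and $\tau\le2$. As long as $\min f_t\le\tau-\varepsilon$, one can maintain $w_t$ with $f_t(w_t)\le\tau$ so that each example changes status $O(d^{2/3}\log\frac d{\lambda\varepsilon}\log^5d)$ times in expectation. If the examples come from a known pool, the expected average over the pool can be made $O(\sqrt d\log\frac d{\lambda\varepsilon}\log^4d)$.*

*Proof.* The level set $\{f_t\le\tau\}$ lies in the ball of radius $2/\sqrt\lambda$. The minimizer has norm at most $\sqrt{2/\lambda}$, so $f_t$ is $4$-Lipschitz within distance $1/4$ of it. Hence the level set contains a ball of radius $\varepsilon/4$. Apply Theorems 2 and 3. □

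## 5 Lower Bounds

The following bounds hold for all randomized online algorithms, whatever their running time or number of moves. They count only crossings between strictly opposite sides. In each proof we fix the algorithm's random choices and average over a random instance. We assume that $d$ is large.

**Theorem 4.** *There is an arrangement of $N=O(d^2)$ hyperplanes such that every algorithm, even one that knows it, makes $\Omega(N\sqrt d)$ expected crossings on some $(2\sqrt d,1/2)$-sequence.*

*Proof.* A uniformly random hyperplane through the origin separates two nonzero vectors with probability equal to their angle divided by $\pi$. By the VC bound used above, some $N=O(d^2)$ hyperplanes approximate all these probabilities within $1/(4\pi\sqrt d)$.

Draw independent uniform signs $s_1,\dots,s_d$. Let $K_t=\{w\in[-2,2]^d:s_kw^{(k)}\ge1\text{ for }k\le t\}$, where $w^{(k)}$ is the $k$th coordinate. For $t\ge2$, we have $s_tw_{t-1}^{(t)}\le0$ with probability at least $1/2$. The angle between $w_{t-1}$ and $w_t$ is then at least $1/(2\sqrt d)$. So the move crosses at least $N/(4\pi\sqrt d)$ hyperplanes. □

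An unknown hyperplane is harder, because it can be aligned with the moves that the sequence will force.

**Theorem 5.** *For every algorithm there are a $(\sqrt d,d^{-2})$-sequence of polytopes and a hyperplane $H$, not given to the algorithm, such that*

$$\mathbb E\,\mathrm{cr}(H)=\Omega\big(d^{2/3}/\log^{1/3}d\big).$$

*Proof.* Choose a large constant $C_1$ and then a small constant $c_1$. Put

$$m=\Big\lfloor\frac{c_1d^{2/3}}{\log^{1/3}d}\Big\rfloor,\qquad\rho=C_1m\sqrt{\frac{\log d}d},\qquad\eta=10^4\sqrt{\frac md}.$$

These choices ensure $m\le d/2$, $\eta\le1$ and $\eta\rho\le1/2$.

**A tree of directions:** We build a random tree of depth $m$ whose edges carry unit vectors. Suppose the path to a node $v$ carries $u_1,\dots,u_t$. Choose a fresh uniformly random orthonormal basis of their orthogonal complement. The $2(d-t)$ edges leaving $v$ carry these basis vectors and their negatives. Define

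$$p_v=u_1+\dots+u_t,\qquad Z_v=\mathrm{conv}\{p_{v'}-p_v:v'\text{ is a leaf of the subtree at }v\}.$$

We claim that some tree has the following property.

(∗) *For every internal node and every unit vector $e$, at least 99% of the children $v$ of that node satisfy $\sigma_{Z_v}(e)\le\rho$.*

Fix the node and $e$, and condition on the tree down to its children. Let $v'$ be a leaf under a child $v$. By rotation invariance, $p_{v'}-p_v$ is uniform on a sphere of radius at most $\sqrt m$ in a space of dimension at least $d/2$. The spherical tail bound gives

$$\Pr[\langle e,p_{v'}-p_v\rangle>\rho/2]\le\exp\big(-d\rho^2/(16m)\big).$$

There are at most $(2d)^m$ leaves. Hence $\Pr[\sigma_{Z_v}(e)>\rho/2]\le d^{-C_2}$, where $C_2=C_1^2/16-2$.

The subtrees of the children are independent. So the probability that more than 1% of the children have $\sigma_{Z_v}(e)>\rho/2$ is at most $2^{2d}d^{-C_2d/100}$. For large $C_1$, this permits a union bound over the at most $(2d)^d$ nodes and a $d^{-1/2}$-net of the sphere of size $(3\sqrt d)^d$. Each $\sigma_{Z_v}$ is $\sqrt m$-Lipschitz, and $\sqrt{m/d}\le\rho/2$. This proves the claim. Fix such a tree.

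**The instance:** Follow a uniformly random path $v_0,\dots,v_m$ from the root, with edge vectors $u_1,\dots,u_m$. Indexing time from $0$, let

$$K_t=p_{v_t}+Z_{v_t}+[-d^{-2},d^{-2}]^d.$$

This is a $(\sqrt d,d^{-2})$-sequence. Draw an independent standard Gaussian vector $g$, and put

$$a=\eta g+\sum_{s=1}^m\big(2(-1)^{s+1}-\eta\langle g,u_s\rangle\big)u_s,\qquad H=\{w:\langle a,w\rangle=1\}.$$

Then $\langle a,p_{v_t}\rangle-1=(-1)^{t+1}$, so the points $p_{v_t}$ alternate between the two sides of $H$.

Write the algorithm's output as $w_t=p_{v_t}+z_t+y_t$, with $z_t\in Z_{v_t}$ and $y_t$ in the small cube. Both are determined by the path up to time $t$. Since $z_t$ is orthogonal to $u_1,\dots,u_t$,

$$X_t:=\langle a,w_t\rangle-1=(-1)^{t+1}+\eta\langle g,z_t\rangle+E_t+\langle a,y_t\rangle,$$

where

$$E_t=\sum_{s>t}\big(2(-1)^{s+1}-\eta\langle g,u_s\rangle\big)\langle u_s,z_t\rangle.$$

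Given its predecessors, $u_s$ has mean zero and covariance at most $(2/d)I$. Also, $g$ is independent of the path and the $u_s$ are orthonormal. Therefore

$$\mathbb E[E_t^2\mid v_t]\le(4+\eta^2)\frac{2m}d\|z_t\|^2\le\frac{10m}d\|z_t\|^2.$$

By Chebyshev's inequality, $|E_t|\le0.01\,\eta\|z_t\|$ except with probability $0.001$. Moreover, $\|a\|\le\|g\|+2\sqrt m\le4\sqrt d$ except with probability $0.001$. In that case $|\langle a,y_t\rangle|\le4/d\le0.1$ for all $t$.

**Each step crosses with constant probability:** Let $t<m$ be even. The odd case is symmetric. Write $z_t=\|z_t\|e$, where $e$ is a unit vector determined at time $t$. Write $z_{t+1}=\mu e+z^\perp$ with $z^\perp\perp e$. Property (∗), applied to $e$ and $-e$, gives $|\mu|\le\rho$ except with probability $0.02$.

Given the path, the two events

$$\langle g,e\rangle\in[-1,-0.1],\qquad\langle g,z^\perp\rangle\ge0.1\|z^\perp\|$$

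are independent, and both occur with probability at least $0.13$. With probability at least $0.1$, they occur together with the bounds on $\mu$, $\|a\|$, $E_t$ and $E_{t+1}$. Then

$$X_t\le-1-0.1\eta\|z_t\|+0.01\eta\|z_t\|+0.1<0,$$

$$X_{t+1}\ge1-\eta\rho+0.1\eta\|z^\perp\|-0.01\eta(\rho+\|z^\perp\|)-0.1>0.$$

Summing over $t$ gives $\mathbb E\,\mathrm{cr}(H)\ge m/10$. □

Both constructions are also learning problems in dimension $d+1$. Present each facet inequality $\langle u,w\rangle\le b$, with $\|u\|=1$, as a positive example proportional to $(b,-u)$. A consistent classifier $(w_0,w)$ must have $w_0>0$ and $w/w_0\in K_t$. A hyperplane $\{\langle a,w\rangle=b\}$ becomes the test point $(-b,a)$. The margin is at least $r/(1+R^2)$.

So both exponents in Corollary 1 are optimal for inverse polynomial margins. The stream obtained from Theorem 5 may be exponentially long. The upper bounds do not depend on its length.

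## 6 Conclusion

For nested convex sets fixed in advance, with $R/r$ polynomial in $d$, we determined how often a randomized online algorithm must cross a hyperplane, up to logarithmic factors. The answer is $\sqrt d$ on average for a known arrangement, and $d^{2/3}$ for a single unknown hyperplane. In this setting, the stability of the active set observed in [1] can be enforced on arbitrary data by the choice of iterates.

Our bounds count changes of status, and not the work needed to find which examples changed. They also do not cover cuts chosen in response to the random iterates. We do not know the answer for deterministic algorithms, whether the dependence on $\log(R/r)$ can be removed, or whether the exponent $2/3$ is necessary on streams of polynomial length.
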